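# A short proof, and a correction, of the breakdown point of the deepest projection regression estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zuo (2018) gave a formula for the finite sample breakdown point of the deepest projection regression estimator with $n$ observations and $p$ parameters. The proof there is a case analysis of the angles and intersections of fitted hyperplanes. This article replaces it by one count and one identity, which also give an explicit bound on the contaminated estimator.

The argument proves the formula when $p=1$ or $n$ is odd. For $p>1$ and even $n$ the formula is false in general. The breakdown point is then either the stated value or $1/n$ less, and for large $n$ it is $1/n$ less at every sample in general position.

**Key words and phrases:** Projection regression depth, linear regression, median, finite sample breakdown point, robustness.

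**Running title:** Breakdown of the projection regression median.

## 1 Introduction

Let $Z^{(n)}=\{(y_i,\mathbf w_i)\}_{i=1}^n$ be a sample from the linear model
$$y=\mathbf w'\boldsymbol\beta+e,\qquad \mathbf w=(1,\mathbf x')'\in\mathbb R^p .$$
One bad observation can ruin the least squares estimator of $\boldsymbol\beta$, whereas the least median of squares estimator of Rousseeuw (1984) (R84) tolerates almost one half of them. Maronna and Yohai (1993) (MY93) obtained bias-robust estimators by applying a univariate robust fit along every projection of the design. The deepest projection regression estimator $T^*$ (Zuo (2021)) is a variant of theirs.

Zuo (2018) (Z18) studied the robustness of $T^*$. Its principal finite sample result, Proposition 3.4, asserts that the replacement breakdown point (RBP) at a sample in general position is
$$
\mathrm{RBP}(T^*,Z^{(n)})=\begin{cases}\lfloor (n+1)/2\rfloor/n,& p=1,\\ (\lfloor n/2\rfloor-p+2)/n,& 1<p<\lfloor n/2\rfloor+2.\end{cases}\tag{1}
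$$
Its proof, the only one known to me, adapts the geometric argument of R84. It compares the original and contaminated fits and treats intersecting hyperplanes and two kinds of parallel hyperplanes separately. This article shows that it is enough to compare the contaminated fit with $\boldsymbol\beta=\mathbf 0$. It also corrects (1) for even $n$.

Section 2 fixes the definitions. Section 3.1 contains the whole short proof, and Section 3.2 treats a second version of the definition. Section 4 gives a counterexample to (1) and the corrected value. Section 5 concludes. No result of Z18 is used.

## 2 The deepest projection regression estimator

Write $r_i(\boldsymbol\beta)=y_i-\mathbf w_i'\boldsymbol\beta$. For a unit vector $\mathbf v$, the *ratios* of $\boldsymbol\beta$ along $\mathbf v$ are the numbers $r_i(\boldsymbol\beta)/\mathbf w_i'\mathbf v$, where indices with $\mathbf w_i'\mathbf v=0$ are deleted. Let $M(\boldsymbol\beta,\mathbf v)$ be their median. For a list of even length this is the average of the two middle values, as in Zuo (2020) (Z20). We repeatedly use the following fact.

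**(M)** If more than half of a list lies in an interval, so does its median.

Call $\mathbf v$ *regular* if no index is deleted. Regular directions are dense in the unit sphere. Put
$$
U(\boldsymbol\beta)=\sup_{\mathbf v\text{ regular}}|M(\boldsymbol\beta,\mathbf v)|,\qquad 
\bar U(\boldsymbol\beta)=\sup_{\|\mathbf v\|=1}|M(\boldsymbol\beta,\mathbf v)|,
$$
and let $T^*$ and $\bar T^*$ be minimizers (*deepest points*) of $U$ and $\bar U$. These are the sample versions of displays (8) and (7) of Z18, respectively. Z18 does not distinguish them, but they can differ, so both are treated here.

**Definition.** An estimator *withstands* $m$ replacements at $Z^{(n)}$ if there is a ball with the following property: however $m$ observations are replaced, deepest points exist and all lie in that ball. The RBP is the least $m/n$ such that $m$ replacements are not withstood (Donoho and Huber (1983)).

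*General position*, as described in Z18, consists of two conditions.

**(G1)** Any $p$ of the $\mathbf w_i$ are linearly independent.

**(G2)** No $\boldsymbol\beta$ has more than $p$ zero residuals.

For the original sample define
$$
Y=\max_i|y_i|,\qquad \delta=\min_{|I|=p}\ \min_{\|\mathbf v\|=1}\ \max_{i\in I}|\mathbf w_i'\mathbf v| .
$$
By (G1) and compactness, $\delta>0$. By construction,
$$
\text{for each unit }\mathbf v,\text{ at most }p-1\text{ original points have }|\mathbf w_i'\mathbf v|<\delta. \tag{2}
$$

**Remarks 2.1**

(I) Z18 divides the objective by the median absolute deviation of the responses, assumed positive. This does not change the minimizers. The factor vanishes only when more than half of the responses coincide, and none of the contaminations constructed below causes that.

(II) When there are several deepest points, the definition counts the escape of any one as breakdown, as the proof in Z18 does. In Sections 3.2 and 4 all of them escape. ∎

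## 3 Finite sample breakdown point

### 3.1 The short proof

**Proposition 3.1.** Assume (G1) and $1\le p<\lfloor n/2\rfloor+2$.

(i) If $m\le\lceil n/2\rceil-p$ observations are replaced, then $T^*$ and $\bar T^*$ exist, and all their values have norm at most $2Y/\delta$.

(ii) $T^*$ does not withstand $\lfloor n/2\rfloor-p+2$ replacements if $p>1$. Neither estimator withstands $\lceil n/2\rceil$ replacements if $p=1$.

Consequently (1) holds for $p=1$, and for $p>1$
$$
\lceil n/2\rceil-p+1\ \le\ n\,\mathrm{RBP}(T^*,Z^{(n)})\ \le\ \lfloor n/2\rfloor-p+2. \tag{3}
$$
For odd $n$ the two bounds coincide and give (1).

**Proof:** (i) Put $c=Y/\delta$ and fix a unit vector $\mathbf v$. By (2), at least $n-m-(p-1)>n/2$ retained points have $|\mathbf w_i'\mathbf v|\ge\delta$. For these points and any $s\ge0$,
$$
\frac{r_i(s\mathbf v)}{\mathbf w_i'\mathbf v}=\frac{y_i}{\mathbf w_i'\mathbf v}-s\ \in\ [-c-s,\ c-s]. \tag{4}
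$$
Apply (M), first with $s=0$ and then with $s\mathbf v=\boldsymbol\beta$. This gives
$$
\bar U(\mathbf 0)\le c,\qquad \bar U(\boldsymbol\beta)\ge\|\boldsymbol\beta\|-c .
$$
The first inequality passes to $U$ because $U\le\bar U$. For the second, keep $\boldsymbol\beta$ fixed, let regular directions tend to $\mathbf v$, and apply (M) to the same points, whose ratios converge to those in (4).

Hence every $\boldsymbol\beta$ with $\|\boldsymbol\beta\|>2c$ is strictly worse than $\mathbf 0$. Each objective is a supremum of continuous functions of $\boldsymbol\beta$, so it is lower semicontinuous and attains its minimum on the ball $\|\boldsymbol\beta\|\le2c$.

(ii) For $p=1$ both objectives equal $|\mathrm{Med}_i\,y_i-\beta|$. The median tends to infinity when $\lceil n/2\rceil$ responses do so through distinct values.

For $p>1$, keep the first $p-1$ observations and replace $\lfloor n/2\rfloor-p+2$ others by copies of $(t,\mathbf w_p)$. By (G1), some $\boldsymbol\gamma_t$ fits these $\lfloor n/2\rfloor+1$ points exactly. Then $U(\boldsymbol\gamma_t)=0$ by (M), so $\boldsymbol\gamma_t$ is a deepest point. Since $\mathbf w_p'\boldsymbol\gamma_t=t$, it is unbounded as $t\to\infty$. ∎

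**Remarks 3.1**

(I) Part (ii) is the exact fit argument of R84 and Z18. The simplification lies in part (i), which replaces cases (A), (B1) and (B2) of Z18.

(II) The ingredients of (i) have precedents. The shift in (4) underlies the maximum bias bounds of MY93 and Z18, and Z20 uses it to confine the minimization to a ball for a fixed sample. Constants like $\delta$ are standard since R84. Tyler (1994) showed that the breakdown of projection based statistics is governed by bounds that hold uniformly over directions. What is observed here is that one majority supplies both inequalities, uniformly over directions and contaminations. ∎

### 3.2 The version with deleted indices

The exact fit argument does not apply to $\bar U$, because deleting exactly fitted points can destroy their majority. Z18 does not address this. We supply the missing upper bound through a lemma that also serves in Section 4.

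From now on $p>1$, and (G1) and (G2) hold. Replace $m$ observations by copies of $(t,\mathbf w_0)$, and let $R$ be the set of retained indices. Multiplying a pair $(y,\mathbf w)$ by a nonzero scalar changes no ratio, so $\mathbf w_0$ may be any vector with nonzero first coordinate. For a set $J$ of $p-1$ original indices, let $H_J=\mathrm{span}\{\mathbf w_j:j\in J\}$ and $d_J=\mathrm{dist}(\mathbf w_0,H_J)$.

**Lemma 3.1.** Given $\mathbf w_0$ and $\rho$, there is a constant $C$ with the following property. Let $t\ge0$, $\|\boldsymbol\beta\|\le\rho$, and $J\subset R$ with $|J|=p-1$ and $d_J>0$. Suppose that the number $k$ of $j\in J$ with $r_j(\boldsymbol\beta)=0$ satisfies $k\le2(m+p-1)-n$. Then
$$\bar U(\boldsymbol\beta)\ge \frac{t}{2d_J}-C .$$
If $k=0$, the same bound holds for $U$.

**Proof:** Let $\mathbf u$ be the unit normal of $H_J$ with $\mathbf w_0'\mathbf u=d_J$. Choose $\mathbf z$ with $\mathbf w_j'\mathbf z=r_j(\boldsymbol\beta)$ for $j\in J$, and consider the direction of $\mathbf u+s\mathbf z$ as $s\downarrow0$.

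The $k$ indices of $J$ with zero residual are deleted, and the other ratios from $J$ tend to $+\infty$. The ratios of the copies tend to $(t-\mathbf w_0'\boldsymbol\beta)/d_J$. The remaining ratios tend to $r_i(\boldsymbol\beta)/\mathbf w_i'\mathbf u$, and by (G1) these are bounded in terms of $\rho$.

So for a suitable $C$ and small $s$, all $n-k$ ratios are at least $-C$, and at least $m+p-1-k\ge(n-k)/2$ of them are at least $t/d_J-C$. Their median is therefore at least $t/(2d_J)-C$. If $k=0$, the direction is regular. ∎

The lemma is used through the following evident criterion.

**(B)** Let $a>b$. Suppose that, as $t\to\infty$, the objective is at least $at-O(1)$ uniformly on each fixed ball, and at most $bt+O(1)$ at some point $\boldsymbol\gamma_t$. Then each ball eventually contains no deepest point, so the estimator breaks down.

**Proposition 3.2.** If $p>1$ and $n\ge2p-1$, then (3) also holds for $\bar T^*$. In particular, $\bar T^*$ satisfies (1) for all odd $n$, over the full range of $p$.

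**Proof:** Only the upper bound remains. Take $m=\lfloor n/2\rfloor-p+2$, so that $|R|\ge2p-2$, and let $1\in R$. Set $\mathbf w_0=\mathbf w_1+\varepsilon\mathbf e$, where $\mathbf e$ is a unit vector outside every $H_J$ with $1\in J$. For these $J$ we have $0<d_J\le\varepsilon$.

By (G2), each $\boldsymbol\beta$ has at least $p-2$ nonzero residuals in $R$. Hence some $J\subset R$ containing $1$ has $k\le1\le2(m+p-1)-n$. Lemma 3.1 gives the first condition of (B) with $a=1/(2\varepsilon)$. It remains to choose $\mathbf e$, $\varepsilon$ and $\boldsymbol\gamma_t$.

*Case $|R|\ge2p-1$.* Take $\mathbf e$ with first coordinate zero, $\varepsilon=\delta/3$ and $\boldsymbol\gamma_t=(t,0,\dots,0)'$. The copies have residual zero. By (2), in each direction more than half of the retained points have ratios at most $(t+Y)/\delta$ in absolute value. By (M), $\bar U(\boldsymbol\gamma_t)\le(t+Y)/\delta$, and (B) applies.

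*Boundary case $|R|=2p-2$*, that is, $n\in\{2p-1,2p\}$. Let $J=\{1,\dots,p-1\}$, and let $\mathbf u$ be a unit normal of $H_J$. As $K$ ranges over the $(p-1)$-subsets of $\{p,\dots,2p-1\}$, the normals of $H_K$ form a basis. So for some $K$ the normal $\mathbf b$ is not orthogonal to $\mathbf u$. Scale $\mathbf b$ and choose the sign of $\mathbf u$ so that $\mathbf w_1'\mathbf b=1$ and $\kappa:=\mathbf u'\mathbf b>0$.

Take $R=J\cup K$ and $\|\mathbf e-\mathbf u\|\le\varepsilon^2$. Let $\boldsymbol\gamma_t$ fit $K$ and the copies exactly, so that $\boldsymbol\gamma_t=t\mathbf b/(1+\varepsilon\mathbf e'\mathbf b)+O(1)$. For small $\varepsilon$ and then large $t$,
$$
|r_1(\boldsymbol\gamma_t)|\le(1-\kappa\varepsilon/2)t,\qquad |r_i(\boldsymbol\gamma_t)|\le A_1t\quad(i\in R).
$$
Here $A_1$, and $A_2$ below, do not depend on $\varepsilon$ or $t$.

Suppose that $M=M(\boldsymbol\gamma_t,\mathbf v)$ lies outside $[-A_1t/\delta,A_1t/\delta]$. By (2), at least $p-1$ retained ratios lie inside this interval, and only the $p-1$ ratios from $J$ can lie outside. By (M), the list must then consist of exactly these $p-1$ outside values and the $p-1$ zeros from $K$. Thus the copies are deleted, and every ratio from $J$ is at least $2|M|$ in absolute value.

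In terms of $\mathbf z=2M\mathbf v$, this says that $\mathbf w_0'\mathbf z=0$ and $|\mathbf w_j'\mathbf z|\le|r_j(\boldsymbol\gamma_t)|$ for $j\in J$. So the projection of $\mathbf z$ on $H_J$ has norm at most $A_2t$, and
$$\varepsilon|\mathbf e'\mathbf z|=|\mathbf w_1'\mathbf z|\le(1-\kappa\varepsilon/2)t.$$
Since $|\mathbf u'\mathbf z|\le|\mathbf e'\mathbf z|+\varepsilon^2\|\mathbf z\|$, we obtain
$$
|M|=\frac{\|\mathbf z\|}{2}\le\frac{\theta t}{2\varepsilon},\qquad 
\theta=\frac{\sqrt{(1-\kappa\varepsilon/2)^2+A_2^2\varepsilon^2}}{1-\varepsilon^2}=1-\frac{\kappa\varepsilon}{2}+O(\varepsilon^2).
$$
For small $\varepsilon$, (B) applies with $b=\max\{A_1/\delta,\ \theta/(2\varepsilon)\}<1/(2\varepsilon)$. ∎

## 4 Even sample sizes

For even $n$ the bounds in (3) differ by one, and (1) asserts the larger. The proof in Z18 infers that a median is large because $\lfloor(n+1)/2\rfloor$ ratios are large. For even $n$ this is only half of the list. The step cannot be repaired.

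### 4.1 A counterexample

**Example 4.1.** Let $p=2$ and $n=12$. Take twelve distinct points on the parabola $y=x^2$, seven of which have abscissae
$$-2,\ -1,\ 0.01,\ 0.02,\ 0.03,\ 1,\ 2 .$$
The sample is in general position, and (1) gives $6/12$. Keep these seven points and replace the other five by $(x,y)=(0,t)$, with $t\ge4$.

Every line misses one of the three points near the origin, say point $j$, and $0<d_{\{j\}}\le0.03$. Lemma 3.1 with $k=0$ gives
$$\bar U\ge U\ge t/0.06-O(1)$$
on each fixed ball.

Now take $\boldsymbol\gamma_t=(t,0)'$ and a unit vector $\mathbf v$. Suppose $|v_1+v_2x|<0.1$ for some $|x|\le2$. Then $1\le|v_1|+|v_2|<0.1+3|v_2|$, so $|v_2|>0.3$, and all such $x$ lie in an interval shorter than $2/3$. Hence in every direction at least four of the seven retained points have $|\mathbf w_i'\mathbf v|\ge0.1$, and so have ratios in $[-10t,10t]$. The copies have residual zero. By (M),
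$$U(\boldsymbol\gamma_t)\le\bar U(\boldsymbol\gamma_t)\le10t .$$
Since $10<1/0.06$, (B) shows that five replacements cause breakdown. By Proposition 3.1(i), both estimators have RBP exactly $5/12$. ∎

### 4.2 The corrected value

For large $n$, every design contains a configuration that acts like the three clustered points above.

**Proposition 4.1.** Let $p>1$ and let $n\ge40p^{9/2}$ be even. At every sample in general position, both $T^*$ and $\bar T^*$ have RBP equal to $(n/2-p+1)/n$.

**Proof:** By Proposition 3.1(i), it suffices to produce breakdown with $m=n/2-p+1$. Fix any $R$ of size $n-m>n/2$, and rescale the observations so that $\|\mathbf w_i\|=1$. Let $\eta$ be the minimum, over unit $\mathbf v$, of the $p^2$-th smallest of the numbers $|\mathbf w_i'\mathbf v|$, $i\in R$. By (G1), $\eta>0$.

*Choice of $\mathbf w_0$.* There are a unit vector $\mathbf u$ and $p^2$ retained vectors with $|\mathbf w_i'\mathbf u|\le\eta$. From these, remove $p+1$ groups of $p-1$ vectors in turn, each time choosing a group that spans the largest $(p-1)$-volume among the vectors left. Let $\mathbf w_0$ be the one vector that remains.

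For any of the groups $J$, expand $\det(\mathbf w_0,(\mathbf w_j)_{j\in J})$ along the $\mathbf u$-coordinate of an orthonormal basis. Each of the $p$ minors is, up to sign, the volume of a projection of $p-1$ vectors that were available when $J$ was chosen. Hence
$$0<d_J\,\mathrm{vol}(J)\le p\,\eta\,\mathrm{vol}(J).$$
By (G2), for each $\boldsymbol\beta$ one of the $p+1$ groups has no zero residual. Lemma 3.1 gives $\bar U\ge U\ge t/(2p\eta)-O(1)$ on each fixed ball.

*Choice of $\boldsymbol\gamma_t$.* Fix a unit vector $\mathbf v$ and extend it to an orthonormal basis $\mathbf v,\mathbf e_2,\dots,\mathbf e_p$. We count the $i\in R$ with $|\mathbf w_i'\mathbf v|<3p\eta$.

For such an $i$, the projection of $\mathbf w_i$ on some plane $\mathrm{span}(\mathbf v,\mathbf e_l)$ has length at least $p^{-1/2}$. So $\mathbf w_i$ is orthogonal to $\mathbf v\cos\varphi+\mathbf e_l\sin\varphi$ for an angle with
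$$|\varphi|\le\tfrac\pi2|\sin\varphi|<5p^{3/2}\eta .$$
Rounding $\varphi$ toward zero to a multiple of $\eta$ gives a unit vector $\tilde{\mathbf v}$ with $|\mathbf w_i'\tilde{\mathbf v}|<\eta$. There are at most $(p-1)(10p^{3/2}+1)\le10p^{5/2}$ possible vectors $\tilde{\mathbf v}$. By the definition of $\eta$, each serves fewer than $p^2$ indices. The count is therefore below $10p^{9/2}\le n/4<|R|/2$.

The point $\boldsymbol\gamma_t=t\mathbf w_0$ fits the copies exactly, and its other residuals are at most $t+O(1)$ in absolute value. By (M),
$$U(\boldsymbol\gamma_t)\le\bar U(\boldsymbol\gamma_t)\le t/(3p\eta)+O(1),$$
and (B) applies. ∎

**Remark 4.1.** Using the lower or upper median does not restore (1). Fact (M) still holds. The proof of Lemma 3.1 bounds the upper middle value from below, and replacing $\mathbf v$ by $-\mathbf v$ exchanges the two middle values up to sign. ∎

## 5 Discussion and concluding remarks

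At samples in general position, both versions of the estimator satisfy
$$
\mathrm{RBP}=\frac{\lceil n/2\rceil-p+1}{n}
$$
whenever $p=1$, or $n$ is odd with $p\le\lceil n/2\rceil$, or $n\ge40p^{9/2}$. In the first two cases this is the formula of Z18. For even $n$ and $p>1$ it is smaller by $1/n$. The limit $1/2$ for fixed $p$ is unaffected.

Two points are not settled here, both for even $n<40p^{9/2}$ and $p>1$. First, (3) leaves two possible values, and I do not know whether the larger occurs at any sample with $n\ge2p$. Second, when $n=2p-2$ the upper bound is proved for $T^*$ but not for $\bar T^*$. The maximum bias and influence function results of Z18 are separate from (1) and have not been examined.
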